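\documentclass[12pt,a4paper]{article}
\usepackage[top=25mm,bottom=25mm,left=20mm,right=20mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Mult}{\mathrm{Mult}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}

\title{Isolated non-negative factorizations and the number of topics\\ needed for rapid Gibbs sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent Dirichlet allocation (LDA) is a topic model whose Gibbs samplers can need time exponential in the length $n$ of the corpus.
We determine how many fitted topics are needed to rule this out.
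Consider $M$ documents, $N$ distinct words and $H$ fitted topics, where $4\le M\le N$.
If $N>\binom{M}{\lfloor M/2\rfloor}$, the collapsed and uncollapsed samplers mix in time polynomial in $n$ on every corpus if and only if $H>\binom{M}{\lfloor M/2\rfloor}$, for $H\ge3$.
Otherwise the threshold is $MN/a$ up to a universal factor, where $a$ is the least integer $a\ge2$ with $\binom Ma\ge N$.
For $M=N$ it lies between $(M-1)^2/4$ and $M^2/2+2M$, although $M$ topics fit any corpus exactly.
The slow mixing is caused neither by label switching nor by misspecification.
The order $M^2$ persists for corpora generated by $O(\log^2M)$ topics, and for every $H\ge5$ some corpus generated by five topics traps both samplers.
The same thresholds govern spurious valleys in non-negative matrix factorization.
\end{abstract}

\section{Introduction}\label{sec_intro}

A topic model represents the word distribution of each document as a mixture of shared distributions, called topics.
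The standard Bayesian topic model is latent Dirichlet allocation (LDA)~\cite{Blei}, which is known in population genetics as the admixture model~\cite{Pritchard}.
Its likelihood is that of a non-negative matrix factorization (NMF)~\cite{Lee} of the document--word table.
The posterior is usually computed by Gibbs sampling, with the continuous parameters either retained~\cite{Pritchard} or integrated out~\cite{Griffiths}.

These samplers can fail.
Jonasson~\cite{JonassonSlow} gave a small instance whose mixing time is exponential in the length of the documents.
A natural remedy is to fit more topics than the data require, so that a spare topic can move to whatever the others have missed.
Such overparameterization is known to help the EM algorithm in some mixture models~\cite{Xu}, and experiments show large benefits in other latent variable models~\cite{Buhai}.
For low-rank semidefinite programming, the amount needed to remove bad local minima is known almost exactly~\cite{Boumal,Waldspurger}.
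For topic models the corresponding question has, to our knowledge, remained open:
\emph{how many topics must be fitted before Gibbs sampling is free of exponential bottlenecks?}

Two answers are plausible.
One is a function of the true number of topics.
The other is slightly more than $\min\{M,N\}$ for an $M\times N$ table, because the model can then give each document, or each word, a topic of its own.
We show that both are wrong.
We find the threshold up to a universal factor for all shapes of table, and exactly for very elongated ones.
For square tables it is proportional to the number of entries.
The obstructions are exact factorizations that have far more components than their rank and yet cannot be deformed.

Section~\ref{sec_frame} defines the model and the samplers.
Section~\ref{sec_main} gives the Main Theorem and compares it with earlier results, and Section~\ref{sec_proof} contains the proofs.
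Section~\ref{sec_discuss} examines the scope of the theorem, and Section~\ref{sec_conc} lists the questions that remain.

\section{Gibbs sampling framework}\label{sec_frame}

Write $[m]=\{1,\dots,m\}$.
A corpus consists of $n\ge2$ tokens.
Token $t$ belongs to document $i_t\in[M]$ and is an occurrence of word $j_t\in[N]$.
Let $\hat q_{ij}$ be the fraction of tokens in the cell $(i,j)$.

The parameter of LDA with $H$ topics is a pair $\theta=(U,V)$ of row-stochastic matrices of sizes $M\times H$ and $H\times N$.
Under the prior $\varphi$ the rows are independent and symmetric Dirichlet, with parameter $\alpha>0$ for $U$ and $\beta>0$ for $V$.
An assignment $z\in[H]^n$ gives a topic to each token.
The posterior is
\begin{align}
\pi(d\theta,z)\propto\varphi(d\theta)\prod_{t=1}^n u_{i_tz_t}v_{z_tj_t}.
\end{align}

We study two Markov chains on assignments.
The \emph{uncollapsed sampler} draws $\theta$ given $z$, and then a new $z$ given $\theta$.
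The \emph{collapsed sampler} picks a uniformly random token and redraws its topic given the topics of all other tokens.
For a token in the cell $(i,j)$, it chooses topic $k$ with probability proportional to
\begin{align}\label{eq_collapsed}
\frac{n^-_{i+k}+\alpha}{n^-_{i++}+H\alpha}\cdot\frac{n^-_{+jk}+\beta}{n^-_{++k}+N\beta}.
\end{align}
Here $n^-_{ijk}$ counts the other tokens with document $i$, word $j$ and topic $k$, and a plus sign denotes summation over an index.
Both chains are reversible with respect to the marginal $\pi(z)$ and have non-negative spectrum.
The mixing time $t_{\mathrm{mix}}$ is the number of steps after which the total variation distance to $\pi$ is at most $1/4$ from every start.

Let $\cX$ be the set of probability distributions on $[M]\times[N]\times[H]$.
For any tensor $x$ of this size, put $\bar x_{ij}=x_{ij+}$.
The norm $\|\cdot\|$ is the entrywise $\ell^1$ norm.
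An assignment $z$ has a \emph{count tensor} $x(z)\in\cX$, the empirical distribution of the triples $(i_t,j_t,z_t)$.
We write $\cX_n$ for the set of count tensors of the given corpus.
All of them satisfy $\bar x=\hat q$.

Let $\cF$ be the closed set of non-negative tensors $C$ whose slices $C_1,\dots,C_H$ have rank at most one.
Thus $C_k=u_kv_k^\top$, where $u_k$ is a column of a non-negative matrix $U$ and $v_k^\top$ is a row of a non-negative matrix $V$.
We call $C$ a \emph{factorization} of $\bar C=UV$.
The \emph{energy} of $x\in\cX$ is the conditional mutual information of document and word given topic:
\begin{align}\label{eq_energy}
E(x)=\KL(x\,\|\,x^\flat)=\min_{C\in\cF\cap\cX}\KL(x\,\|\,C),
\qquad
x^\flat_{ijk}=\frac{x_{i+k}\,x_{+jk}}{x_{++k}},
\end{align}
with $0/0=0$.
The energy is continuous, vanishes exactly on $\cF\cap\cX$, and is unchanged when topics are relabeled.

\section{Main Theorem}\label{sec_main}

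We fix $M,N,H,\alpha,\beta$ and let the corpus grow.
The non-negative rank of a table is the least number of non-negative rank-one matrices that sum to it~\cite{Cohen}.
A probability table has non-negative rank at most $r$ exactly when it is the law of a token under a model with $r$ topics.

\begin{defi}[Fast and trapped]\label{def_fast}
The triple $(M,N,H)$ is \emph{fast} if, for all $\alpha,\beta>0$, there is a constant $c$ such that both samplers satisfy $t_{\mathrm{mix}}\le n^c$ on every corpus.

For $r\le H$, the triple is \emph{trapped with $r$ topics} if there are a strictly positive probability table $q$ of non-negative rank at most $r$, a neighborhood of $q$, and constants $\delta,c>0$ with the following property.
For all $\alpha,\beta>0$, all large $n$, and every corpus with $\hat q$ in that neighborhood:
\begin{enumerate}
\item[{\rm(a)}] the posterior probability of $E(x(z))\ge\delta$ is at most $e^{-cn}$;
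\item[{\rm(b)}] there is an assignment from which each sampler, with probability at least $1-e^{-cn}$, satisfies $E(x(z))\ge\delta$ throughout its first $e^{cn}$ steps.
\end{enumerate}
\end{defi}

In the trapped case the mixing time is exponential, and the failure is visible in a statistic that ignores topic labels.
The model is also well specified.
A corpus sampled from the $r$-topic law $q$ lies in the required neighborhood except with exponentially small probability.

Put
\begin{align}
B(M)=\binom{M}{\lfloor M/2\rfloor}.
\end{align}
When $4\le M\le N\le B(M)$, also put
\begin{align}
a=\min\Bigl\{s\ge2:\binom Ms\ge N\Bigr\},
\qquad
T=\frac{MN}{a}.
\end{align}
Since $a\le M/2$, we have $M+N\le T$.

\begin{thm}[Main Theorem]\label{thm_main}
Let $4\le M\le N$ and $H\ge3$.
\begin{enumerate}
\item Suppose $N>B(M)$. The triple $(M,N,H)$ is fast if $H>B(M)$, and is trapped with $\min\{M,H\}$ topics if $H\le B(M)$.
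\item Suppose $N\le B(M)$. The triple is fast if $H\ge T+M+N$, and hence if $H\ge2T$. It is trapped with $\min\{M,H\}$ topics if $H\le T/48$. When $M=N$, the latter holds for all $H\le(M-1)^2/4$.
\item If $256<H\le M^2/64$, the triple is trapped with $3(\log_2H)^2$ topics.
\item If $5\le H\le\min\{M,(N+1)/2\}$, the triple is trapped with five topics.
\end{enumerate}
The same statements hold with the roles of documents and words exchanged.
\end{thm}

The proof also describes the optimization landscape of NMF.
Consider either of the losses
\begin{align}\label{eq_losses}
\ell(q,P)=\sum_{i,j}(q_{ij}-P_{ij})^2,
\qquad
\ell(q,P)=\sum_{i,j}\Bigl(q_{ij}\log\frac{q_{ij}}{P_{ij}}-q_{ij}+P_{ij}\Bigr),
\end{align}
with $P=UV$, where $U$ and $V$ now range over all non-negative matrices of inner dimension $H$.

\begin{cor}[Spurious valleys of NMF]\label{cor_nmf}
In the fast ranges of Theorem~\ref{thm_main}, for every non-negative $q$, every $(U,V)$ of finite loss is joined to an exact factorization of $q$ by a path along which the loss does not increase.
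In the ranges trapped with $r$ topics, there is a strictly positive $q$ of non-negative rank at most $r$ for which the loss has a non-global local minimizer admitting no such path.
\end{cor}

We now compare these results with earlier work.
On the sampling side, Jonasson proved exponential mixing in one small instance~\cite{JonassonSlow} and polynomial mixing for two documents and two words~\cite{JonassonFast}.
His recent work~\cite{JonassonOU} reduces the mixing behavior of LDA to the stationary points of a free energy.
The Main Theorem decides, in terms of $H$, whether the energy can have a barrier.
Our passage from barriers to mixing times follows the classical path method, as in~\cite{Holley}.

On the optimization side, Haeffele and Vidal~\cite{Haeffele} obtain non-increasing paths in regularized factorization problems once the number of components exceeds the dimension of the output, here $MN$.
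Related arguments for neural networks appear in~\cite{Venturi}.
We sharpen this dimension count using the fact, known from the study of uniqueness~\cite{Huang}, that a factorization with nested supports can be deformed.
Our lower bounds show that the sharpened count has the right order.
Zhang~\cite{Zhang} showed that benign non-convexity can fail at every search rank for the symmetric non-negative parametrization $UU^\top$.
In our problem the two factors move independently, which gives more ways to escape.

Disconnected and isolated non-negative factorizations were studied in~\cite{Mond,Krone}, mainly with inner dimension equal to the rank.
We need them with a much larger inner dimension.
The simplest case of Lemma~\ref{lem_graph} uses the bipartite matrices familiar from the theory of completely positive rank~\cite{Drew}.
Lemma~\ref{lem_five} uses the standard description of NMF by nested polytopes~\cite{Cohen}.

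\section{Proof of the Main Theorem}\label{sec_proof}

Put $d=MNH$, so that $|\cX_n|\le(n+1)^d$.
Constants implied by $O(\cdot)$ depend only on $M,N,H,\alpha,\beta$.
We use three standard results.

\begin{thm}[Sperner's theorem and the LYM inequality~\cite{Lubell}]\label{thm_lym}
If no member of a family $\mathcal A$ of subsets of $[m]$ contains another, then $\sum_{A\in\mathcal A}\binom{m}{|A|}^{-1}\le1$.
In particular, $|\mathcal A|\le B(m)$.
\end{thm}

\begin{thm}[Method of types~\cite{Cover}]\label{thm_types}
For $x\in\cX_n$ and $C\in\cX$, let $\Mult(x\mid C)$ be the probability that $n$ independent draws from $C$ have empirical distribution $x$. Then
\[
(n+1)^{-d}e^{-n\KL(x\|C)}\le\Mult(x\mid C)\le e^{-n\KL(x\|C)}.
\]
\end{thm}

\begin{thm}[Spectral bound~\cite{Levin}]\label{thm_gap}
A finite reversible chain with non-negative spectrum and spectral gap $g>0$ satisfies
$t_{\mathrm{mix}}\le\lceil g^{-1}\log(4/\min_z\pi(z))\rceil$.
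\end{thm}

We next state the lemmas.
The \emph{standard factorization} of a non-negative table $P$ places row $i$ of $P$ in slice $i$ for each $i\in[M]$, and leaves the other slices zero.

\begin{lem}\label{lem_path}
Let $4\le M\le N$. Suppose that $H>B(M)$, or that $N\le B(M)$ and $H\ge T+M+N$.
Then every non-negative pair $(U,V)$ can be deformed continuously, through non-negative pairs with the same product, into a pair giving the standard factorization.
\end{lem}

For an LDA parameter $\theta$, define $C(\theta)\in\cF\cap\cX$ by $C(\theta)_{ijk}=\hat q_{i+}u_{ik}v_{kj}$.

\begin{lem}\label{lem_weight}
The joint posterior of $\theta$ and the count tensor is $Z^{-1}\Mult(x\mid C(\theta))\varphi(d\theta)$, where $Z$ is a normalizing constant.
For every $x\in\cX_n$,
\begin{align}
n^{-O(1)}e^{-nE(x)}\le Z\pi(x)\le e^{-nE(x)}.
\end{align}
\end{lem}

\begin{lem}\label{lem_fast}
If the conclusion of Lemma~\ref{lem_path} holds, then $(M,N,H)$ is fast.
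\end{lem}

The lower bounds all come from one kind of object.
We write $e_i$ for a standard basis vector.

\begin{defi}[Locked pair]
A \emph{locked pair} consists of $C^*\in\cF$, with non-zero slices $u_k^*v_k^{*\top}$ for all $k\in[H]$, and a non-negative vector $y\in\mathbb R^M$ such that:
\begin{itemize}
\item the last column of $W=\bar C^*$ is zero;
\item $C^*$ is an isolated point of the set of factorizations of $W$;
\item $y$ is not a non-negative combination of $u_1^*,\dots,u_H^*$.
\end{itemize}
The \emph{rank} of the pair is the non-negative rank of $W+ye_N^\top$.
\end{defi}

\begin{lem}\label{lem_trap}
If there is a locked pair of rank at most $r\le H$, then $(M,N,H)$ is trapped with $r$ topics.
\end{lem}

\begin{lem}\label{lem_antichain}
If $M\ge3$ and $3\le H\le\min\{B(M),N-1\}$, there is a locked pair of rank at most $\min\{M,H\}$.
\end{lem}

\begin{lem}\label{lem_graph}
Let $\Gamma$ be a bipartite graph with $H$ edges whose vertices lie in $[N-1]$, and let $R_1,R_2\subset[M]$ be disjoint.
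Attach to each vertex $j$ on side $s\in\{1,2\}$ a set $A_j\subset R_s$ of a fixed size $b\ge1$.
Suppose that these sets are distinct, and that the neighbors of each vertex carry pairwise disjoint sets.
Then the slices
\[
\mathbf 1_{A_j\cup A_{j'}}(e_j+e_{j'})^\top,\qquad \{j,j'\}\text{ an edge of }\Gamma,
\]
together with $y=e_1$, form a locked pair.
\end{lem}

\begin{lem}\label{lem_log}
If $H>256$ and $M,N\ge8\sqrt H$, there is a locked pair of rank at most $3(\log_2H)^2$.
\end{lem}

\begin{lem}\label{lem_five}
If $H\ge5$, $M\ge H$ and $N\ge2H-1$, there is a locked pair of rank at most five.
\end{lem}

The lemmas fit together as follows.
\[
\begin{array}{ccccc}
\text{Lemma~\ref{lem_path}}&\longrightarrow&\text{Lemma~\ref{lem_fast}}&\longrightarrow&\text{fast ranges}\\
&&\uparrow&&\\
&&\text{Lemma~\ref{lem_weight}}&&\\
&&\downarrow&&\\
\text{Lemmas~\ref{lem_antichain}--\ref{lem_five}}&\longrightarrow&\text{Lemma~\ref{lem_trap}}&\longrightarrow&\text{trapped ranges}
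\end{array}
\]

\begin{proof}[{\bf Proof of Lemma~\ref{lem_path}}]
We use two moves.
Each preserves $UV$ and non-negativity, and each reduces the number of non-zero entries of $U$.
\begin{enumerate}
\item[(A)] Suppose $k\ne l$ and $\emptyset\ne\supp(u_l)\subset\supp(u_k)$.
Replace $(u_k,v_l)$ by $(u_k-tu_l,\ v_l+tv_k)$, and increase $t$ from zero until a positive entry of $u_k$ vanishes.
\item[(B)] Suppose $u_{ik}>0$ for more than $N$ indices $k$.
The corresponding vectors satisfy a relation $\sum_kc_kv_k=0$ with some $c_k>0$.
Replace each of these $u_{ik}$ by $u_{ik}-tc_k$, and increase $t$ until one of them vanishes.
\end{enumerate}

Take a set $K$ of components whose vectors $u_k$ are supported on $m$ given rows, and apply the moves within $K$ for as long as possible.
Suppose that no $u_k$ with $k\in K$ is zero at the end.
Then their supports are distinct, none contains another, and their sizes sum to at most $MN$.
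Theorem~\ref{thm_lym} gives $|K|\le B(m)$.
When $N\le B(M)$, it also shows that at most $\binom M{a-1}\le N$ supports have size less than $a$.
At most $MN/a$ have size at least $a$, so $|K|\le T+N$.
Consequently, if $|K|$ exceeds either bound, we can make some $u_k$ zero.

We now process the rows in order.
Before stage $i$, there are $i-1$ finished components, which hold the first $i-1$ rows of $UV$.
The other $H-i+1$ components vanish on those rows.
If $H>B(M)$, then $H-i+1>B(M-i+1)$, because $B$ is strictly increasing on the positive integers.
If $H\ge T+M+N$, then $H-i+1>T+N$.
In both cases we can make $u_k=0$ for an unfinished component $k$.
Move $v_k$ to zero, and then move $u_k$ to $e_i$.
Finally, for $0\le t\le1$, multiply the entries $u_{il}$ with $l\ne k$ by $1-t$, and set $v_k^\top$ equal to $t$ times row $i$ of the product.
This finishes component $k$ without changing the product.

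After stage $M$, each row has its own component and the others are empty.
There is an empty component because $H>M$.
A finished component can be transferred linearly to an empty one, and such transfers put the rows in the standard order.
\end{proof}

\begin{proof}[{\bf Proof of Lemma~\ref{lem_weight}}]
There are $\prod_{ij}(n\hat q_{ij})!/\prod_{ijk}(nx_{ijk})!$ assignments with count tensor $x$.
Summing the posterior over them gives the first claim, since the remaining factors depend only on the corpus.
The upper bound follows from Theorem~\ref{thm_types} and Eq.~\eqref{eq_energy}.

For the lower bound, let $\theta^\flat$ have entries $u_{ik}=x_{i+k}/x_{i++}$ and $v_{kj}=x_{+jk}/x_{++k}$.
Rows with zero denominator are chosen arbitrarily.
Then $C(\theta^\flat)=x^\flat$.
Consider the parameters
\[
\theta=(1-1/n)\theta^\flat+\theta'/n,
\]
where $\theta'$ ranges over a fixed closed ball in the interior of the parameter space.
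This set has volume $n^{-O(1)}$, and all coordinates on it are at least a constant times $1/n$.
Its prior mass is therefore at least $n^{-O(1)}$.
On this set $C(\theta)\ge(1-1/n)^2x^\flat$ entrywise, so
\[
\Mult(x\mid C(\theta))\ge(1-1/n)^{2n}\,\Mult(x\mid x^\flat)\ge\tfrac1{16}(n+1)^{-d}e^{-nE(x)}.
\qedhere
\]
\end{proof}

The next two proofs use a rounding fact.
For every $x\in\cX$ there is $x'\in\cX_n$ with
\begin{align}\label{eq_round}
\|x-x'\|\le\|\bar x-\hat q\|+d/n.
\end{align}
To see this, rescale each cell $(i,j)$ to total mass $\hat q_{ij}$, filling empty cells arbitrarily.
Then round its entries to multiples of $1/n$ while preserving their sum.

\begin{proof}[{\bf Proof of Lemma~\ref{lem_fast}}]
\emph{Step 1: paths of low energy.}
Let $x^\circ\in\cX_n$ be the count tensor of the assignment $z_t=i_t$.
Fix $x\in\cX_n$, and let $P$ be the sum of the slices of $x^\flat$.
Then $P_{ij}>0$ whenever $\hat q_{ij}>0$.
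For a factorization $C$ of $P$, put $R(C)_{ijk}=\hat q_{ij}C_{ijk}/P_{ij}$, interpreted as zero when $\hat q_{ij}=0$.
The tensor $R(C)$ has marginal $\hat q$, and the data processing inequality gives
\begin{align}\label{eq_estep}
E(R(C))\le\KL(R(C)\,\|\,C)=\KL(\hat q\,\|\,P)\le\KL(x\,\|\,x^\flat)=E(x).
\end{align}

First move along the segment from $x$ to $R(x^\flat)$.
The energy stays at most $E(x)$, by Eq.~\eqref{eq_estep} and the convexity of $\KL(\cdot\,\|\,x^\flat)$.
Then follow the image under $R$ of the deformation from $x^\flat$ to the standard factorization of $P$.
This ends at $x^\circ$, and Eq.~\eqref{eq_estep} again bounds the energy.

Call two count tensors adjacent if they differ by changing the topic of one token.
Choose points of the path at successive distances at most $1/n$, and round the intermediate ones by Eq.~\eqref{eq_round}.
Join successive rounded points by shortest chains of adjacent tensors, and erase loops.
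Every resulting tensor is within $O(1/n)$ of the continuous path.
Since $E$ is a signed sum of four entropies, it changes by $O(\log n/n)$ over that distance.
By Lemma~\ref{lem_weight}, we obtain a chain of adjacent tensors $x=x^0,\dots,x^L=x^\circ$ with
\begin{align}\label{eq_chain}
L\le(n+1)^d,\qquad \pi(x)\le n^{O(1)}\pi(x^s)\quad(0\le s\le L).
\end{align}

\emph{Step 2: a Poincar\'e inequality.}
Write $z\sim z'$ if two assignments differ at one token, and define
\[
\cD(f)=\sum_z\sum_{z'\sim z}\pi(z)\bigl(f(z)-f(z')\bigr)^2 .
\]
Let $G$ be the group of permutations of tokens within cells.
It preserves $\pi$, and its orbits are the sets of assignments with a given count tensor.
For a transposition $\tau\in G$, the assignments $z$ and $\tau z$ are equal or have a common neighbor.
Hence $\mathbb E_\pi(f(z)-f(\tau z))^2\le4\cD(f)$.
Each element of $G$ is a product of at most $n$ transpositions in $G$.
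Taking $\sigma$ uniform in $G$, we get
\begin{align}\label{eq_within}
\mathbb E_\pi\Var(f\mid x)=\tfrac12\mathbb E\bigl(f(z)-f(\sigma z)\bigr)^2\le2n^2\cD(f).
\end{align}

Put $\tilde f(x)=\mathbb E_\pi[f\mid x]$.
For adjacent $x,x'$, take a uniform assignment with count tensor $x$ and relabel a uniformly chosen token of the appropriate cell and topic.
By symmetry, the result is uniform among assignments with count tensor $x'$.
Jensen's inequality gives $\pi(x)(\tilde f(x)-\tilde f(x'))^2\le\cD(f)$.
Combining this with Eq.~\eqref{eq_chain} and the Cauchy--Schwarz inequality yields
\[
\Var_\pi\tilde f\le\sum_{x\in\cX_n}\pi(x)\bigl(\tilde f(x)-\tilde f(x^\circ)\bigr)^2\le n^{O(1)}\cD(f).
\]
Together with Eq.~\eqref{eq_within}, this shows $\Var_\pi f\le n^{O(1)}\cD(f)$.

\emph{Step 3: the two samplers.}
Put $\kappa=\alpha\beta/\{(n+H\alpha)(n+N\beta)\}$.
The numbers in Eq.~\eqref{eq_collapsed} are at least $\kappa$ and sum to at most one.
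Thus the Dirichlet form of the collapsed sampler is at least $\kappa\cD(f)/(2n)$.
It also follows that $\pi(z')\ge\kappa\pi(z)$ for $z'\sim z$, so $\min_z\pi(z)\ge(\kappa/H)^n$.

The Dirichlet form of the uncollapsed sampler is $\mathbb E\Var(f\mid\theta)$.
For each token $t$, it is at least
\[
\mathbb E\Var(f\mid\theta,z_{-t})
=\frac12\sum_z\pi(z)\sum_k
\mathbb E\Bigl[\frac{u_{i_tk}v_{kj_t}}{(UV)_{i_tj_t}}\Bigm|z\Bigr]
\bigl(f(z)-f(z^{t\to k})\bigr)^2,
\]
where $z^{t\to k}$ gives topic $k$ to token $t$.
The denominator is at most one.
Given $z$, the matrices $U$ and $V$ are independent with Dirichlet rows, so the conditional expectation is at least $\kappa$.
Averaging over $t$ gives the same bound $\kappa\cD(f)/(2n)$.

Both spectral gaps are therefore at least $n^{-O(1)}$, and Theorem~\ref{thm_gap} completes the proof.
\end{proof}

\begin{proof}[{\bf Proof of Lemma~\ref{lem_trap}}]
\emph{Step 1: a nearby table with no nearby factorization.}
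Scale $C^*$ and $y$ to total mass one.
Choose $0<\rho\le1/2$ such that $C^*$ is the only factorization of $W$ within distance $4\rho$.
Let $\cB$ be the closed ball of radius $\rho$ about $C^*$.
For $0<\varepsilon<1$, put
\[
q_\varepsilon=(1-\varepsilon)W+\varepsilon ye_N^\top .
\]
This table has non-negative rank at most $r$.

We claim that $\cB$ contains no factorization of $q_\varepsilon$.
Suppose that $C$ is one.
Its last column has mass $\varepsilon$, so $\varepsilon\le\rho$.
Set that column to zero and divide by $1-\varepsilon$.
The result is a factorization of $W$ within $(\rho+\varepsilon)/(1-\varepsilon)\le4\rho$ of $C^*$, so it equals $C^*$.
Each $C_k$ has rank one, and therefore its last column is a non-negative multiple of $u_k^*$.
This puts $y$ in the cone of the $u_k^*$, a contradiction.

\emph{Step 2: the barrier.}
The continuous function $E(x)+\|\bar x-W\|$ is positive on the compact set $\cX\cap\partial\cB$.
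Also $E(C^*)=0$.
We can thus choose $\gamma>0$ and then $0<\eta<\rho/5$ such that, for $x\in\cX$,
\begin{align}
E(x)&\ge4\gamma &&\text{if }x\in\partial\cB\text{ and }\|\bar x-W\|\le\eta,\label{eq_wall}\\
E(x)&\le\gamma &&\text{if }\|x-C^*\|\le5\eta.\label{eq_floor}
\end{align}
Take $\varepsilon=\eta/4$, so that $\|q_\varepsilon-W\|=\eta/2$.
By Step 1 and compactness, there is $0<\delta\le\eta/2$ such that
\begin{align}\label{eq_deficit}
E(x)\ge\delta\qquad\text{if }x\in\cX\cap\cB\text{ and }\|\bar x-q_\varepsilon\|\le\delta.
\end{align}

Perturb the factors of $q_\varepsilon$ and normalize, to obtain a strictly positive probability table $q$ of non-negative rank at most $r$ with $\|q-q_\varepsilon\|\le\delta/2$.
If $\|\hat q-q\|\le\delta/2$, then $\hat q$ meets the conditions on $\bar x$ in Eqs.~\eqref{eq_wall} and \eqref{eq_deficit}.

Since $r\le H$, the table $q$ has a factorization in $\cF\cap\cX$.
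For $\hat q$ in a small enough neighborhood of $q$ and large $n$, Eq.~\eqref{eq_round} therefore gives a count tensor of energy at most $\delta/2$.
Lemma~\ref{lem_weight} now implies $\pi(E\ge\delta)\le n^{O(1)}e^{-n\delta/2}$.
This is property (a) of Definition~\ref{def_fast}.

\emph{Step 3: crossing the barrier is rare.}
Run either sampler in stationarity.
Call a step $x\to x'$ an exit if $x$ lies in the interior of $\cB$ and $x'$ does not.
The segment between them then contains a point $x''\in\partial\cB$ with marginal $\hat q$, and $E(x'')\ge4\gamma$.

For the collapsed sampler, $\|x-x''\|\le2/n$, so $E(x)\ge3\gamma$ for large $n$.
For the uncollapsed sampler, let $\theta$ be the parameter drawn during the step.
Convexity gives
\[
4\gamma\le\KL(x''\,\|\,C(\theta))\le\max\bigl\{\KL(x\,\|\,C(\theta)),\ \KL(x'\,\|\,C(\theta))\bigr\},
\]
and both $(\theta,x)$ and $(\theta,x')$ have the posterior law.
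In either case, Theorem~\ref{thm_types} and Lemma~\ref{lem_weight} bound the probability of an exit at a given step by $2(n+1)^de^{-3\gamma n}/Z$.

Let $x_0\in\cX_n$ be within $5\eta$ of $C^*$.
Such a tensor exists for large $n$ by Eq.~\eqref{eq_round}.
By Eq.~\eqref{eq_floor}, it satisfies $\pi(x_0)\ge n^{-O(1)}e^{-\gamma n}/Z$.
Condition the stationary chain on starting with count tensor $x_0$.
The probability of an exit within $e^{\gamma n}$ steps is then at most
\[
e^{\gamma n}\,\frac{2(n+1)^de^{-3\gamma n}}{Z\pi(x_0)}\le n^{O(1)}e^{-\gamma n}.
\]
By symmetry within cells, the same bound holds from each assignment with count tensor $x_0$.
Until an exit occurs, Eq.~\eqref{eq_deficit} gives $E\ge\delta$.
Properties (a) and (b) thus hold with any $0<c<\min\{\gamma,\delta/2\}$.
\end{proof}

We turn to the constructions, which use three simple observations.
First, the support of a slice in a factorization of $W$ is a rectangle, that is, a product set, contained in $\supp(W)$.
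Second, if $C$ is close enough to $C^*$, then $\supp(C_k)\supset\supp(C_k^*)$ for every $k$.
Third, padding with zero rows or columns preserves isolation.
In each proof, $C$ denotes a factorization of $W$ sufficiently close to $C^*$.

\begin{proof}[{\bf Proof of Lemma~\ref{lem_antichain}}]
Put $m=\min\{M,H\}\ge3$.
Then $H\le B(m)$, so there are distinct sets $A_1,\dots,A_H\subset[m]$ of size $\lceil m/2\rceil\ge2$.
Take $C_k^*=\mathbf 1_{A_k}e_k^\top$ and $y=e_1$.

The slice $C_k$ uses every row of $A_k$.
It can use column $j$ only if $j\le H$ and $A_k\subset A_j$, that is, only if $j=k$.
Hence $C_k$ is the whole of column $k$, and $C=C^*$.
Every $u_k^*$ has at least two positive entries, so $y$ is outside their cone.
Finally, $W+ye_N^\top$ has at most $m$ non-zero rows.
\end{proof}

\begin{proof}[{\bf Proof of Lemma~\ref{lem_graph}}]
Column $j$ of $W$ equals $\deg(j)$ on $A_j$, equals one on $A_{j'}$ for each neighbor $j'$, and is zero elsewhere.

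For an edge $\{j,j'\}$, we show that the rectangle $(A_j\cup A_{j'})\times\{j,j'\}$ is maximal in $\supp(W)$.
A non-zero column $l$ on side $s$ has support exactly $A_l$ within $R_s$.
Hence columns $j$ and $j'$ are both positive only on $A_j\cup A_{j'}$.
If column $l$ is positive on all these rows, then $A_l$ contains the set attached to the endpoint on its own side.
The sets are distinct and of equal size, so $l$ is that endpoint.
It follows that every slice of $C$ has the same support as the corresponding slice of $C^*$.

By the disjointness hypothesis, the entries in $A_{j'}\times\{j\}$ and $A_j\times\{j'\}$ belong only to the slice of the edge $\{j,j'\}$.
That slice therefore equals one on them.
As it has rank one, it equals some $\lambda_{jj'}>0$ on $A_j\times\{j\}$ and $1/\lambda_{jj'}$ on $A_{j'}\times\{j'\}$.
Comparing the total masses of $C$ and $C^*$ gives
\[
\sum_{\text{edges}}b\,\bigl(2+\lambda_{jj'}+\lambda_{jj'}^{-1}\bigr)=4bH .
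\]
Since $\lambda+\lambda^{-1}\ge2$, with equality only at $\lambda=1$, we get $C=C^*$.
As before, $e_1$ is outside the cone of the $u_k^*$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma~\ref{lem_log}}]
The table of Lemma~\ref{lem_graph} has large rank because it contains diagonal blocks.
We add slices that complete these blocks to rank one and that cannot themselves move.

\emph{Construction.}
Let $\Delta=2^L$ be the least power of two with $\Delta^2\ge H$.
Then $L\ge5$ and $\Delta^2<4H$, so
\[
2\Delta-1\le H-4\Delta+4\le\Delta^2 .
\]
Take a bipartite graph with $H-4\Delta+4$ edges, each side being a copy of $\{0,1\}^L$.
In its biadjacency matrix, fill the first row and column with ones, and place the remaining ones row by row.
There are no isolated vertices, and the matrix has at most three distinct rows.
Give each vertex one \emph{main} row and one main column.
Each edge $\{j,j'\}$ contributes the \emph{edge slice} $(e_j+e_{j'})(e_j+e_{j'})^\top$.

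For each side $s$ and each $l\in[L]$, create a \emph{layer} with $2l$ new auxiliary rows and $2l$ new auxiliary columns, both indexed by $[l]\times\{0,1\}$.
For $\sigma\in\{0,1\}^l$, we use the following notation:
\begin{itemize}
\item $\chi_\sigma$ is the indicator of $\{(t,\sigma_t):t\in[l]\}$ in these auxiliary coordinates;
\item $I_\sigma$ is the set of vertices on side $s$ with prefix $\sigma$;
\item $\sigma'$ is $\sigma$ with its last bit changed.
\end{itemize}
The layer has, for each $\sigma$, the \emph{filling slice}
\begin{align}
\Bigl(\chi_\sigma+\sum_{i\in I_{\sigma'}}\deg(i)e_i\Bigr)\Bigl(\chi_\sigma+\sum_{j\in I_\sigma}e_j\Bigr)^\top .
\end{align}
There are $4\Delta-4$ filling slices, so $C^*$ has $H$ slices in all.
Take $y=e_1$, which is again outside the cone of the $u_k^*$.
Including the zero last column, the numbers of rows and columns are at most $2\Delta+2L(L+1)+1\le4\Delta<8\sqrt H$.

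\emph{Rank.}
As $l$ and $\sigma$ vary, the rectangles $I_{\sigma'}\times I_\sigma$ partition the ordered pairs of distinct vertices on side $s$.
The main block of $W$ for that side thus has entry $\deg(i)$ throughout row $i$, and has rank one.
Each of the two main blocks between the sides has non-negative rank at most three.
Allow one rank-one term for each auxiliary row, one for each auxiliary column, and one for $y$.
Since $2L<\log_2H+2$ and $\log_2H>8$, the rank of the pair is at most
\[
4L(L+1)+9\le(\log_2H+3)^2+8\le3(\log_2H)^2 .
\]

\emph{Isolation.}
An edge slice of $C$ uses main columns on both sides, whereas each auxiliary row of $W$ vanishes on the main columns of one side.
Edge slices therefore use no auxiliary rows, and likewise no auxiliary columns.

A filling slice of $C$ uses auxiliary rows and columns of its own layer.
The zeros of $W$ in those rows and columns confine it to that layer and to the main coordinates of side $s$.
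In particular, the auxiliary coordinates of a layer are used only by its own slices.

In the auxiliary rows of a layer, a main column $j\in I_\sigma$ of $W$ equals $\chi_\sigma$.
The supports of the vectors $\chi_\sigma$ are distinct and have equal size.
Only the slice indexed by $\sigma$ can therefore contribute to this part of column $j$.
Thus every filling slice agrees with its counterpart in $C^*$ on the block (auxiliary rows)$\times$(main columns).
The transposed argument gives agreement on (main rows)$\times$(auxiliary columns).

By the rank-one condition, each filling slice is then $\lambda$ times its counterpart on the auxiliary block, and $1/\lambda$ times its counterpart on the main block, for some $\lambda>0$.
On $I_{\sigma'}\times I_\sigma$ the counterpart already equals $W$, so $\lambda\ge1$.
The total mass of the auxiliary block is fixed, so every $\lambda$ equals one.

After the filling slices are subtracted, the edge slices factorize the table of Lemma~\ref{lem_graph} with $A_j=\{j\}$.
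That lemma gives $C=C^*$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma~\ref{lem_five}}]
\emph{Construction.}
Put $h=H-2\ge3$ and $\omega=e^{2\pi\sqrt{-1}/h}$.
Let $\Pi\subset\mathbb C$ be the regular polygon with vertices $\omega^k$, and write $\Pi=\{f_1\ge0,\dots,f_h\ge0\}$ with real affine functions $f_i$.
Define an injective affine map $F:\mathbb C\times\mathbb R\to\mathbb R^H$ by
\[
F(\zeta,w)=\bigl(f_1(\zeta),\dots,f_h(\zeta),\,1-w,\,1+w\bigr)^\top .
\]
It is non-negative exactly on the prism $\Pi\times[-1,1]$.
A vector in the linear span of its image belongs to the image if and only if its last two coordinates sum to two.

Index the components by $[h]\cup\{+,-\}$.
Let $p_k=(\omega^k,0)$ for $k\in[h]$, and let $p_\pm=(0,\pm1)$.
These points are the vertices of a bipyramid inscribed in the prism.
Set $u_k^*=F(p_k)$ for every component $k$.
Let $V^*$ have the $2H-2$ columns
\[
e_+,\qquad e_-,\qquad \tfrac14e_k+\tfrac34e_+,\qquad \tfrac14e_k+\tfrac34e_-\qquad(k\in[h]).
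\]
It has full row rank.
Put $y=F(1/4,1)$.
The only point of the bipyramid with $w=1$ is $p_+$, so $y$ is outside the cone of the $u_k^*$.

\emph{Rank.}
The vector $y$ and all columns of $U^*V^*$ have the form $F(\zeta,w)$ with $|\zeta|\le1/4$ and $|w|\le1$.
The disc $|\zeta|\le1/4$ lies in an equilateral triangle whose vertices have modulus $1/2$.
This triangle lies in $\Pi$, whose inradius is $\cos(\pi/h)\ge1/2$.
Three non-negative vectors therefore generate the first $h$ coordinates of all these columns.
Two unit vectors generate the last two coordinates, so the rank of the pair is at most five.

\emph{Isolation.}
Write $C_k=u_kv_k^\top$, scaled so that the last two coordinates of $u_k$ sum to two.
Then $(U,V)$ is close to $(U^*,V^*)$, and $V$ has a right inverse.
The columns of $U$ therefore lie in the column space of $W$.
Hence $u_k=F(p_k')$, where $p_k'$ lies in the prism and is close to $p_k$.
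The equation $UV=W$ says that the columns of $V$ express $p_\pm$ and $\frac14p_k+\frac34p_\pm$ as convex combinations of the points $p_l'$.

The coordinate $w$ is at most one on the prism, and among these points only $p_+'$ can attain that value.
Thus $p_+'=p_+$, and similarly $p_-'=p_-$.

For $k\in[h]$, consider the affine functions
\[
g_\pm(\zeta,w)=\mathrm{Re}(\zeta\omega^{-k})\pm w-1 .
\]
The function $g_+$ vanishes at $p_+$ and at the distinct point $\frac14p_k+\frac34p_+$.
It is negative at $p_-$ and at $p_l'$ for $l\in[h]\setminus\{k\}$.
The convex representation of $\frac14p_k+\frac34p_+$ therefore forces $g_+(p_k')\ge0$.
In the same way, $g_-(p_k')\ge0$.
Writing $p_k'=(\zeta,w)$, we obtain $\mathrm{Re}(\zeta\omega^{-k})\ge1+|w|$.
Since $|\zeta|\le1$, this gives $p_k'=p_k$.

Thus $U=U^*$.
Each represented point is a vertex of the bipyramid or lies on one of its edges, so its convex coefficients are unique.
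Hence $V=V^*$.
\end{proof}

We can now assemble the theorem.

\begin{proof}[{\bf Proof of the Main Theorem}]
The fast ranges follow from Lemmas~\ref{lem_path} and \ref{lem_fast}.
For the trapped ranges, Lemma~\ref{lem_trap} reduces the problem to finding locked pairs.
Lemma~\ref{lem_antichain} supplies them for Part 1, and for Part 2 when $H<N$.
Lemma~\ref{lem_log} gives Part 3, because $3(\log_2H)^2\le H$ for $H>256$.
Lemma~\ref{lem_five} gives Part 4.

It remains to treat Part 2 when $H\ge N$.
Every locked pair then has rank at most $M=\min\{M,H\}$.
If $M=N$ and $H\le(M-1)^2/4$, take $H$ edges of a balanced complete bipartite graph on $[M-1]$, and apply Lemma~\ref{lem_graph} with $A_j=\{j\}$.

Now suppose $N\le H\le T/48$, so that $M\ge48a$.
Put $b=2a$ and $\Delta=\lfloor M/(4a)\rfloor\ge12$.
Choose disjoint copies $R_1,R_2\subset[M]$ of $[b]\times\mathbb Z_\Delta$.
The graph of a function $[b]\to\mathbb Z_\Delta$ is a set of size $b$.
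Under addition of constants, these functions fall into $\Delta^{b-1}$ classes, and each class gives $\Delta$ pairwise disjoint sets.
Since $\Delta\ge12$,
\[
N\le\binom Ma\le\Bigl(\frac{eM}{a}\Bigr)^a\le\bigl(4e(\Delta+1)\bigr)^a\le\Delta^{b}.
\]
We may therefore select $t=\lfloor(N-1)/(2\Delta)\rfloor$ distinct classes.

For each selected class, form a complete bipartite graph with $\Delta$ vertices on each side.
The vertices on side $s$ carry the sets of that class in $R_s$.
The disjoint union of these graphs has at most $N-1$ vertices, and its sets satisfy the conditions of Lemma~\ref{lem_graph}.
Using $2\Delta\le N/4$ and $\Delta\ge M/(8a)$, its number of edges is
\[
t\Delta^2\ge\frac{(N-2\Delta)\Delta}{2}\ge\frac{3N\Delta}{8}\ge\frac{3T}{64}\ge H .
\]
Keep any $H$ edges and apply the lemma.

Finally, $\cF$ and $E$ are symmetric under exchanging documents and words, and Lemma~\ref{lem_weight} does not assume $M\le N$.
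The proofs of Lemmas~\ref{lem_fast} and \ref{lem_trap} therefore also apply to the transposed deformations and constructions.
\end{proof}

\begin{proof}[{\bf Proof of Corollary~\ref{cor_nmf}}]
In a fast range, use Lemma~\ref{lem_path} to reach a pair with $u_i=e_i$ for $i\in[M]$ and all other components empty.
Then move $V$ linearly so that the product tends to $q$.
The loss is convex on this segment and minimal at its end, so it does not increase.

In a trapped range, take $C^*$, $W$, $\cB$ and $q_\varepsilon$ from Step 1 of the proof of Lemma~\ref{lem_trap}.
On the compact set $\cF\cap\partial\cB$, the distance $\|\bar C-W\|$ has a positive lower bound.
Both losses in Eq.~\eqref{eq_losses} dominate a positive multiple of $\|q-P\|^2$ on bounded sets.
Hence there is $\gamma>0$ such that $\ell(q,\bar C)\ge\gamma$ on $\cF\cap\partial\cB$ for all $q$ near $W$.

Choose a strictly positive $C^\circ\in\cF\cap\cB$ so close to $C^*$ that $\ell(W,\bar C^\circ)<\gamma$.
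The same inequality holds with any $q$ near $W$ in place of $W$.
Take $\varepsilon$ small, and then take a strictly positive $q$ of non-negative rank at most $r$ close to $q_\varepsilon$.
By compactness, $q$ has no factorization in $\cB$.
The loss is lower semicontinuous, so it attains its minimum on $\cF\cap\cB$, and this minimum lies strictly between $0$ and $\gamma$.
A minimizer is therefore an interior point of $\cB$ and a non-global local minimizer.
Every path from it to an exact factorization crosses $\partial\cB$, where the loss is larger.
\end{proof}

\section{Discussion}\label{sec_discuss}

\subsection{Sharpness of the bounds}

The threshold is exact when $N>B(M)$.
In the remaining cases the two bounds differ by a factor of at most $96$, and for square tables the factor tends to two.
If $N$ is bounded by a fixed power of $M$, then $a$ is bounded and the threshold has order $MN$.

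The theorem separates polynomial from exponential dependence on the length of the corpus.
The exponent in the upper bound depends on $M,N,H,\alpha,\beta$, so that bound is not a practical running time guarantee for large tables.
The constants $\delta$ and $c$ in the lower bounds also depend on the dimensions, and we have not estimated them.

\subsection{Initialization and anchor words}

The traps do not require an adversarial start.
Suppose that a sampler is initialized by drawing $\theta$ from the prior and then $z$ given $\theta$.
Use the notation of the proof of Lemma~\ref{lem_trap}, and let $\theta^*$ consist of the conditional frequencies of $C^*$.
Then $\|C(\theta^*)-C^*\|\le\eta$.
On a fixed neighborhood of $\theta^*$, which has positive prior mass, we thus have $\|C(\theta)-C^*\|\le3\eta/2$.
For such $\theta$, the mean count tensor is within $4\eta$ of $C^*$.
By the law of large numbers, the count tensor itself is within $5\eta$ with probability tending to one.
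The sampler is therefore trapped with probability bounded away from zero as $n\to\infty$.

Identifiability of the true topics does not help either.
The argument uses only that $q$ is close to $q_\varepsilon$ and has non-negative rank at most $r$.
Given $r$ further words, replace $q=U_0V_0$ by a normalization of $U_0[\,V_0\ \ \nu I_r\,]$ with small $\nu>0$.
Every true topic then has an anchor word, as assumed by the algorithm of~\cite{Arora}, and both samplers are still trapped.

\subsection{Other inference algorithms}

The same barrier stops the EM algorithm for probabilistic latent semantic analysis~\cite{Hofmann}.
In the notation of Eq.~\eqref{eq_estep}, one iteration replaces $x$ by $R(x^\flat)$.
The segment between these tensors has energy at most $E(x)$.
An iteration started inside $\cB$ with energy below $4\gamma$ therefore never leaves $\cB$.

\section{Conclusion}\label{sec_conc}

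We determined the number of fitted topics at which exponential bottlenecks disappear from Gibbs sampling for LDA and spurious valleys disappear from NMF.
The answer is exact for very elongated tables and holds up to a universal factor for the rest.
It can far exceed the number of topics needed to memorize the corpus, and it cannot be bounded in terms of the true number of topics.
Three questions remain: the leading constant for square tables, the order of the threshold when the true number of topics is bounded, and the best exponent of $n$ above the threshold.

\end{document}
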